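\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Capa}{Cap}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Hausdorff dimension of collision times\\ in repulsive and attractive one-dimensional log-gases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hufnagel and Andraus showed that the collision times of the $N$-particle Dyson model with coupling $k>0$ have Hausdorff dimension $\max\{0,1/2-k\}$. We determine this dimension for every $k>-1/2$, which is the whole range in which two particles can separate after meeting. For $k\le0$ the model is defined by its martingale problem on symmetric functions, and for $k\le -1/N$ it is considered up to the collapse of a cluster. The known formula persists down to $k=-1/(N+1)$. Below this value the dimension is $1-(m-1)(1+km)/2$, where $m$ is the largest integer with $m\le N$ and $1+km>0$. For $N\ge3$ the dimension therefore has a second corner and $N-2$ jumps as a function of $k$. We deduce the formula from a theorem on the individual faces of the Weyl chamber, valid up to collapse for all reduced root systems and real multiplicities. That theorem also gives the dimension of the places where collisions occur, and a capacity criterion for a collision to occur in a prescribed compact set of times.
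\end{abstract}

\section{Introduction and main results}

The Dyson model \cite{Dyson} describes $N\ge2$ Brownian particles on the line with a logarithmic pair potential,
\begin{equation}\label{eq:dyson}
\ud X_{t,i}=\ud B_{t,i}+k\sum_{j\ne i}\frac{\ud t}{X_{t,i}-X_{t,j}},\qquad i=1,\dots,N.
\end{equation}
It lives in the closure of the Weyl chamber $W=\{x_1<\dots<x_N\}$, and a collision is a visit to $\partial W$. For $k>0$ the particles repel, and \eqref{eq:dyson} has a unique strong solution \cite{CL97}. This solution is the multivariate Bessel process, or radial Dunkl process, of type $A_{N-1}$. It has collisions at positive times exactly when $k<1/2$ \cite{Demni}, and three particles never meet at a positive time \cite{CL07}.

Building on the methods of Liu and Xiao \cite{LX}, Hufnagel and Andraus \cite{HA} proved that for $k>0$ the set of collision times has Hausdorff dimension $\max\{0,1/2-k\}$. They interpreted the corner at $k=1/2$ as a phase transition. They later treated other root systems with positive multiplicities \cite{HA2}. With Ma{\l}ecki \cite{AHM}, they obtained dimension bounds for variable coefficients and positive repulsion, and excluded simultaneous collisions; see also the survey \cite{AHMM}. In all of these results the dimension is that of the visits to a single wall.

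Attraction changes the picture. If the other particles are ignored, the dispersion of a group of $j$ particles is a squared Bessel process of dimension
\begin{equation}\label{eq:delta}
\delta(j)=(j-1)(1+kj),
\end{equation}
a quantity that already appears in \cite{CL07}. The group can meet if $\delta(j)<2$, and it can separate again if $\delta(j)>0$. For $k<0$ the function $\delta$ need not be increasing, so a large group may meet more readily than a pair. Fournier and Tardy \cite{FT} analyzed this effect in the planar Keller--Segel system, and classified the collisions that precede its explosion. Tardy \cite{Tardy} proved existence and uniqueness in law for that system up to blow-up, and suggested that his method applies to Dyson-type models. On the line, Lupu \cite{Lupu} predicted that the Dyson model can be defined for all $k>-1/N$. Attraction to a fixed wall, with repulsion between the particles, occurs in the $\beta$-Wishart systems of \cite{JK,Malecki}.

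Our objective is the dimension of the collision times for either sign of $k$. When $k\le0$ we understand \eqref{eq:dyson} as a martingale problem on smooth \emph{symmetric} functions, on which the generator has no singularity. The process is followed up to its lifetime $\zeta$, the first time at which a group with $\delta(j)\le0$ meets. We show in Section~\ref{sc:construction} that this determines a unique law $\PP^x$, which is the usual one for $k>0$. If $k\le-1/2$, the first collision is already terminal. All other cases are covered by the following theorem.

\begin{theorem}\label{th:main}
Let $N\ge2$ and $k>-1/2$, and let $m$ be the largest integer with $m\le N$ and $1+km>0$. Let $x\in\Wb$ have no $m+1$ equal coordinates. If $k>-1/N$, then $\zeta=\infty$ almost surely. If $k\le-1/N$, then almost surely $\zeta<\infty$, and $X_t$ converges as $t\uparrow\zeta$ to a configuration with at least $m+1$ equal coordinates. In both cases the set $X^{-1}(\partial W):=\{t\in[0,\zeta):X_t\in\partial W\}$ satisfies, $\PP^x$-almost surely,
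\[
\dim X^{-1}(\partial W)=
\begin{cases}
0, & k\ge\frac12,\\[3pt]
\frac12-k, & -\frac1{N+1}\le k<\frac12,\\[3pt]
1-\frac12(m-1)(1+km), & -\frac12<k<-\frac1{N+1}.
\end{cases}
\]
\end{theorem}

For $N\ge3$ there is thus a second corner at $k=-1/(N+1)$. There the meetings of all $N$ particles overtake the pair collisions in dimension, although the system still lives forever. Moreover, the dimension jumps at each point $k=-1/j$ with $3\le j\le N$: its value is $1/2+1/j$, while its limit from the right is $1$.

Theorem~\ref{th:main} follows from a statement on each type of collision separately. Let $R$ be a reduced root system in $\R^N$, with positive roots $R_+$, simple roots $\alpha_i$ indexed by $S=\{1,\dots,n\}$, and chamber $W$. Let $k:R\to\R$ be invariant under the reflection group. For $I\subset S$, let $R_I$ consist of the roots in the span of $\{\alpha_i:i\in I\}$, and put
\begin{align*}
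F_I&:=\{x:\ip{\alpha_i}{x}=0\text{ for }i\in I,\ \ip{\alpha_i}{x}>0\text{ for }i\notin I\},\\
d_I&:=|I|+2\sum_{\alpha\in R_I\cap R_+}k_\alpha .
\end{align*}
We call $I$ \emph{admissible} if $d_J>0$ for every nonempty $J\subset I$. The state space $D$ is the union of the faces $F_I$ with $I$ admissible, and $\zeta$ is the exit time from $D$. The collision times of type $I$ are
\[
Z_I:=\{t\in(0,\zeta):X_t\in F_I\}.
\]

\begin{theorem}\label{th:faces}
Let $X$ be the multivariate Bessel process associated with $(R,k)$, started at $x\in D$, and let $I\ne\emptyset$ be admissible.
\begin{enumerate}
\item[(i)] If $d_I\ge2$, then $Z_I=\emptyset$ almost surely.
\item[(ii)] Let $d_I<2$, and fix a linear map $A$ on $\R^N$ whose restriction to the span of $F_I$ has rank $\ell$. Almost surely, for every open interval $T$ that meets $Z_I$,
\[
\dim(Z_I\cap T)=1-\frac{d_I}{2},\qquad \dim\{AX_t:t\in Z_I\cap T\}=\min\{\ell,2-d_I\}.
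\]
\item[(iii)] If $d_I<2$ and $E\subset(0,\infty)$ is compact, then $\PP^x(Z_I\cap E\ne\emptyset)>0$ if and only if $E$ has positive Riesz capacity of order $d_I/2$.
\item[(iv)] Let $\mathcal J$ be a nonempty family of nonempty admissible sets $J$ with $d_J<2$. Suppose that every non-admissible subset of $S$ contains a member of $\mathcal J$. Then almost surely $\bigcup_{J\in\mathcal J}Z_J$ is nonempty and has supremum $\zeta$.
\end{enumerate}
In particular, if $S\neq\emptyset$ is admissible, then almost surely $\zeta=\infty$, every boundary face with $d_I<2$ is visited at arbitrarily large times, and
\begin{equation}\label{eq:general}
\dim X^{-1}(\partial W)=\max\Big\{0,\,1-\frac12\min_{I\ne\emptyset}d_I\Big\}.
\end{equation}
\end{theorem}

For positive multiplicities, $\min_{I\neq\emptyset} d_I=1+2\min_\alpha k_\alpha$, and \eqref{eq:general} recovers the formulas of \cite{HA,HA2}. Parts (ii) and (iii) add information in that range too. For the Dyson model with $0<k<1/2$, the points of the line at which collisions take place form a set of dimension $1-2k$. A compact set of positive times contains a collision time with positive probability exactly when its capacity of order $1/2+k$ is positive.

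The proof in \cite{HA} rests on estimates of the transition density for $k>0$, and we use no such estimates. Near a face we remove the interaction between distinct clusters by a change of measure, after which the distance to the face is exactly a Bessel process. Decoupling by Girsanov's theorem is an idea that we take from the Keller--Segel literature \cite{FJ,FT}, and comparisons with Bessel processes near one wall appear in \cite{HA2,AHM}. This step gives the upper bound. The main difficulty is the almost sure lower bound. When $\zeta<\infty$ there is no recurrence, and the system might collapse before a cluster of exactly $m$ particles has formed. We exclude this by a hitting estimate that is uniform in the starting configuration, however many different scales its gaps involve.

Section~\ref{sc:setting} contains the definitions and the classical facts that we use. In Section~\ref{sc:construction} we construct the process and describe it near a face. The upper and lower bounds are proved in Sections~\ref{sc:upper} and~\ref{sc:lower}, and Section~\ref{sc:conclusions} gives some consequences and open questions.

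\section{Setting, definitions, and properties}\label{sc:setting}

\subsection{Multivariate Bessel processes with real multiplicities}

We normalize all roots to have length one. The system $R$ need not be crystallographic or span $\R^N$. Its reflection group is $G$, and that of $R_I$ is $G_I$. We use the following facts from \cite[Chapter 1]{Humphreys}: every $G$-orbit meets $\Wb$ exactly once, $G$ acts simply transitively on the chambers, and $G_I$ permutes $R_+\setminus R_I$. Constants may depend on $R$ and $k$, and $B(x,r)$ denotes an open ball.

Write $u_i(x):=\ip{\alpha_i}{x}$, and choose vectors $\omega_j$ with $u_i(\omega_j)=\delta_{ij}$. When $I$ is fixed, we decompose $x=x'+x''$, where $x'$ is the orthogonal projection of $x$ onto the span of $R_I$. The set
\[
U_I:=\{x\in\Wb:u_i(x)>0\text{ for }i\notin I\}=\bigcup_{J\subset I}F_J
\]
is open in $\Wb$, and a point $x\in U_I$ lies in $F_I$ exactly when $x'=0$. The state space $D$ is the union of the $U_I$ with $I$ admissible. Hence $\Gamma:=\Wb\setminus D$ is a closed cone, possibly empty. We set $\dist(x,\emptyset)=\infty$.

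For a $G$-invariant $f\in C^\infty(\R^N)$, the derivative $\partial_\alpha f$ vanishes on $\alpha^\perp$. Therefore
\begin{equation}\label{eq:q}
q_\alpha f(x):=\frac{\partial_\alpha f(x)}{\ip{\alpha}{x}}=\int_0^1\partial_\alpha^2f\big(x-s\ip{\alpha}{x}\alpha\big)\,\ud s
\end{equation}
is smooth, and
\[
Lf:=\frac12\Delta f+\sum_{\alpha\in R_+}k_\alpha\,q_\alpha f
\]
is smooth and invariant. We write $L_I$ for the corresponding operator of the system $R_I$.

Consider a continuous process in the one-point compactification of $D$, absorbed at the added point at time $\zeta\in(0,\infty]$. Then $\zeta=\lim_j\tau_j$, where $\tau_j$ is the exit time from $\{y\in\Wb:|y|<j,\ \dist(y,\Gamma)>1/j\}$. We call the process a \emph{solution} for $(R,k)$ if, for every smooth invariant $f$,
\[
M^f_t:=f(X_t)-f(X_0)-\int_0^tLf(X_s)\,\ud s
\]
is a martingale when stopped at any $\tau_j$. For positive multiplicities, It\^o's formula shows that the usual multivariate Bessel process is a solution. Martingale problems on invariant functions were used in that case by Schapira \cite{Schapira}. The Dyson model corresponds to $R_+=\{(e_j-e_i)/\sqrt2:i<j\}$ with constant $k$.

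The identity $L(fg)-fLg-gLf=\ip{\nabla f}{\nabla g}$ gives, for any solution,
\begin{equation}\label{eq:bracket}
\ud[M^f,M^g]_t=\ip{\nabla f}{\nabla g}(X_t)\,\ud t.
\end{equation}
Take $I=S$ in the decomposition $x=x'+x''$. The function $|x'|^2$ and the coordinates of $x''$ are invariant, with $L|x'|^2=d_S$ and $Lx''=0$. By \eqref{eq:bracket} and L\'evy's characterization, on an extension of the probability space,
\begin{equation}\label{eq:besq}
\ud|X'_t|^2=2|X'_t|\,\ud\beta_t+d_S\,\ud t\qquad(t<\zeta),
\end{equation}
where $(\beta,X'')$ agrees up to $\zeta$ with a standard Brownian motion. The squared Bessel equation has pathwise uniqueness \cite[Chapter XI]{RY}. So, up to $\zeta$, the processes $|X'|$ and $X''$ agree with a Bessel process of dimension $d_S$ and an independent Brownian motion. In particular $\zeta=\infty$ if $S$ is admissible, because then $\Gamma=\emptyset$.

We also fix finitely many invariant polynomials $p=(p_1,p_2,\dots)$ that separate the $G$-orbits, with $p_1=|x|^2$. They exist because the algebra of invariants is finitely generated. The map $p$ is continuous, proper and injective on $\Wb$, so it is a homeomorphism of $\Wb$ onto a closed set.

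\subsection{Hausdorff dimension and zeros of Bessel processes}

We write $\dim$ for Hausdorff dimension, with $\dim\emptyset=0$. The dimension of a countable union is the supremum of the dimensions. A compact set $E\subset\R$ has positive Riesz capacity of order $a$, written $\Capa_a(E)>0$, if it carries a probability measure $\mu$ with $\iint|s-t|^{-a}\mu(\ud s)\mu(\ud t)<\infty$.

Let $\mathcal Z$ be the set of positive zeros of a Bessel process of dimension $d>0$ started at $r\ge0$. We use three classical results.
\begin{itemize}
\item[(B1)] If $d\ge2$, then $\mathcal Z=\emptyset$ almost surely. If $d<2$, the first zero $T_0$ is finite, and for $r>0$ it has a positive density on $(0,\infty)$. The zero set is $T_0$ plus the closed range of an independent stable subordinator of index $1-d/2$. Almost surely, $\dim(\mathcal Z\cap T)=1-d/2$ for each open interval $T$ that meets $\mathcal Z$. See \cite[Chapter XI]{RY} and \cite{Bertoin}.
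\item[(B2)] The closed range of a stable subordinator of index $\theta\in(0,1)$, started at $0$, meets a compact set $E\subset(0,\infty)$ with positive probability if and only if $\Capa_{1-\theta}(E)>0$. See \cite{Hawkes70,Hawkes71}.
\item[(B3)] If $B$ is a Brownian motion in $\R^\ell$ and $E\subset[0,\infty)$ is a fixed $\sigma$-compact set, then $\dim B(E)=\min\{\ell,2\dim E\}$ almost surely. This is McKean's theorem; see \cite[Chapter 4]{MP}.
\end{itemize}
Let $d<2$ and let $E\subset\R$ be compact. Conditioning on $T_0$ in (B1) and applying (B2), we obtain for every $r\geq0$
\begin{equation}\label{eq:cap}
\begin{aligned}
\PP(\mathcal Z\cap E\ne\emptyset)&=0&&\text{if }\Capa_{d/2}(E)=0,\\
\PP(\mathcal Z\cap E\ne\emptyset)&>0&&\text{if }\Capa_{d/2}(E)>0\text{ and }E\subset(0,\infty).
\end{aligned}
\end{equation}
For the first line, note that $E$ is Lebesgue null, so that $T_0\notin E$ almost surely when $r>0$. For the second, note that $T_0<\min E$ has positive probability.

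\section{Construction and local structure}\label{sc:construction}

The purpose of this section is to prove the following statement.

\begin{theorem}\label{th:wellposed}
For every real multiplicity $k$ and every $x\in D$ there is a solution started at $x$, and its law $\PP^x$ is unique. The family $(\PP^x)$ is strong Markov, and for $c>0$ the process $(cX_{t/c^2})$ has law $\PP^{cx}$ under $\PP^x$.
\end{theorem}

We first treat the case in which $S$ is admissible. For $0<\varepsilon\le1$ put
\[
w(x):=\prod_{\alpha\in R_+}|\ip{\alpha}{x}|^{2k_\alpha},\qquad
w_\varepsilon(x):=\prod_{\alpha\in R_+}\big(\ip{\alpha}{x}^2+\varepsilon^2\big)^{k_\alpha}.
\]

\begin{lemma}\label{lm:integrable}
If $S$ is admissible, then $(w_\varepsilon)_{0<\varepsilon\le1}$ is uniformly integrable on bounded sets.
\end{lemma}

\begin{proof}
By invariance it suffices to work in $\Wb$. A positive root $\alpha$ is a nonnegative combination of simple roots; let $s(\alpha)\subset S$ be the support of this combination. On $\Wb$, the function $\ip{\alpha}{x}$ is bounded above and below by constant multiples of $\max_{i\in s(\alpha)}u_i(x)$.

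Split $\Wb$ according to the order of the $u_i$, and relabel so that $u_1\le\dots\le u_n$. On this sector
\[
w\le C\prod_{j=1}^n u_j^{a_j-1},\qquad a_j:=1+2\sum_{\alpha\in R_+:\ \max s(\alpha)=j}k_\alpha .
\]
We have $a_1+\dots+a_j=d_{\{1,\dots,j\}}>0$ for each $j$. Integrating successively over $u_1\in(0,u_2)$, $u_2\in(0,u_3)$, and so on, we find that $w$ is locally integrable.

Let $\omega=\sum_i\omega_i$. On $\Wb$, the quantities $(\ip{\alpha}{x}^2+\varepsilon^2)^{1/2}$ and $\ip{\alpha}{x+\varepsilon\omega}$ are comparable, uniformly in $\varepsilon$. Thus $w_\varepsilon(x)\le Cw(x+\varepsilon\omega)$. These translates of a locally integrable function are uniformly integrable on bounded sets.
\end{proof}

The uniqueness part of the next lemma combines the use of symmetric polynomials, as in \cite{GM}, with the moment method for polynomial diffusions \cite{FL}.

\begin{lemma}\label{lm:global}
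If $S$ is admissible, then Theorem~\ref{th:wellposed} holds, and $x\mapsto\PP^x$ is weakly continuous on $\Wb$.
\end{lemma}

\begin{proof}
\emph{Existence.} Let $\nu$ be the uniform distribution on a closed ball contained in $W$. Let $X^\varepsilon$ be the diffusion in $\R^N$ with initial law $\nu$ and
\[
\ud X^\varepsilon_t=\ud B_t+\tfrac12\nabla\log w_\varepsilon(X^\varepsilon_t)\,\ud t.
\]
Its drift is bounded and Lipschitz, and $w_\varepsilon\,\ud x$ is an invariant measure. We have $\nu\le C_\nu w_\varepsilon\,\ud x$ with $C_\nu$ independent of $\varepsilon$, so the law of $X_t^\varepsilon$ obeys the same bound for all $t$. On invariant functions the generator is
\[
L^\varepsilon f=\frac12\Delta f+\sum_{\alpha\in R_+}k_\alpha\frac{\ip{\alpha}{x}^2}{\ip{\alpha}{x}^2+\varepsilon^2}\,q_\alpha f .
\]
The drift and the diffusion coefficients of $p(X^\varepsilon)$ are locally bounded, uniformly in $\varepsilon$, and $L^\varepsilon p_1\le N+2\sum_{\alpha\in R_+}|k_\alpha|$. Hence the processes $p(X^\varepsilon)$ are tight. So are the processes $\pi(X^\varepsilon)$, where $\pi(x)$ is the point of $\Wb$ in the orbit of $x$.

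If $f$ is invariant, smooth and compactly supported, then
\[
\EE\int_0^t|L^\varepsilon f-Lf|(X^\varepsilon_s)\,\ud s\le C_\nu t\int|L^\varepsilon f-Lf|\,w_\varepsilon\,\ud x\longrightarrow0\qquad(\varepsilon\to0).
\]
This follows from Lemma~\ref{lm:integrable}, because $L^\varepsilon f-Lf$ is uniformly bounded, is supported in a fixed compact set, and tends to zero almost everywhere. Since $f$ and $Lf$ are bounded, continuous and invariant, $M^f$ is a martingale under every limit law of $\pi(X^\varepsilon)$. Radial cutoffs then handle general $f$. We have obtained a solution with initial law $\nu$.

The same coefficient bounds show that solutions with initial values in a fixed bounded set form a tight family, and their weak limits are again solutions. Letting $\nu$ converge to the point mass at $x$, we obtain a solution $\PP^x$ for each $x\in\Wb$.

\emph{Uniqueness.} For any solution started at a point, \eqref{eq:besq} shows that $\zeta=\infty$ and that $|X_t|$ has exponential moments, bounded on bounded time intervals. So $M^f$ is a martingale for every invariant polynomial $f$. The operator $L$ maps invariant polynomials to invariant polynomials and lowers the degree by at least two. Induction on the degree gives the finite sum
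\[
\EE\big[f(X_{s+t})\,\big|\,\mathcal F_s\big]=\sum_{j\ge0}\frac{t^j}{j!}L^jf(X_s).
\]
Symmetrize the conditional law of $X_{s+t}$ under $G$. The formula shows that the resulting measure on $\R^N$ has the same moments as the symmetrization of $\PP^{y}(X_t\in\cdot)$ at $y=X_s$. The latter has exponential moments, so the two measures agree. This determines the finite-dimensional distributions.

Uniqueness and tightness give weak continuity in $x$. Uniqueness also gives the scaling relation and the strong Markov property \cite[Section 4.4]{EK}.
\end{proof}

We return to an arbitrary $k$. If $I$ is admissible, Lemma~\ref{lm:global} applies to the root system $R_I$ in $\R^N$, whose closed chamber is $\Wb_I=\{u_i\ge0\text{ for }i\in I\}$. Denote the resulting laws by $\QQ_I^x$. Thus $\QQ_\emptyset^x$ is Wiener measure. For $I\ne\emptyset$, \eqref{eq:besq} says that
\begin{equation}\label{eq:product}
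\begin{gathered}
\text{under $\QQ^x_I$, the process $|X'|$ is a Bessel process of dimension $d_I$,}\\
\text{and $X''$ is an independent Brownian motion.}
\end{gathered}
\end{equation}
The roots outside $R_I$ contribute the potential
\[
\Phi_I(x):=\sum_{\alpha\in R_+\setminus R_I}k_\alpha\log\ip{\alpha}{x},
\]
which is smooth and $G_I$-invariant on $\Omega_I:=\{x:\ip{\alpha}{x}>0\text{ for }\alpha\in R_+\setminus R_I\}$. Note that $U_I=\Wb\cap\Omega_I=\Wb_I\cap\Omega_I$.

\begin{lemma}\label{lm:compare}
Let $I$ be admissible, let $O$ be open in $\Wb$ with compact closure in $U_I$, and let $\sigma$ be the exit time from $O$. For $x\in O$ there is exactly one law of a solution for $(R,k)$ started at $x$ and stopped at $\sigma$. Its density with respect to $\QQ_I^x$ on $\mathcal F_{t\wedge\sigma}$ is
\[
\mathcal E_t=\exp\Big(\Phi_I(X_{t\wedge\sigma})-\Phi_I(x)-\int_0^{t\wedge\sigma}\big(L_I\Phi_I+\tfrac12|\nabla\Phi_I|^2\big)(X_s)\,\ud s\Big).
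\]
If $O$ has diameter at most $M$, and $u_i\ge\rho>0$ on $O$ for all $i\notin I$, then $K^{-1}\le\mathcal E_t\le K$ for a constant $K=K(M,\rho,t)$.
\end{lemma}

\begin{proof}
We first match the test functions of the two problems. The chambers contained in $\Omega_I$ are the $gW$ with $g\in G_I$. Indeed, such a chamber can be moved into $\Wb_I$ by an element of $G_I$, and it then lies in $\Wb_I\cap\Omega_I\subset\Wb$. It follows that the open sets $g\Omega_I$ are disjoint for distinct cosets $gG_I$.

Let $h$ be smooth and $G_I$-invariant on $\Omega_I$. Choose a $G_I$-invariant $\chi\in C_c^\infty(\Omega_I)$ equal to one near $\overline O$. Then $f=\sum_{gG_I}(\chi h)\circ g^{-1}$ is smooth and $G$-invariant, and $f=h$ near $\overline O$. Conversely, every $G$-invariant function is $G_I$-invariant. On $\overline O$ we have
\[
Lf=L_Ih+\ip{\nabla\Phi_I}{\nabla h}.
\]
Up to $\sigma$, the problem for $(R,k)$ is therefore the martingale problem for $L_I+\ip{\nabla\Phi_I}{\nabla}$ on $G_I$-invariant functions.

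Under $\QQ_I^x$, the process $\mathcal E$ is the stochastic exponential of the martingale part of $\Phi_I(X_{\cdot\wedge\sigma})$, and it is bounded on bounded time intervals. By \eqref{eq:bracket} and Girsanov's theorem, the density $\mathcal E$ produces a stopped solution for $(R,k)$. Conversely, under any such solution, $1/\mathcal E$ is the stochastic exponential of minus the martingale part of $\Phi_I(X_{\cdot\wedge\sigma})$. The density $1/\mathcal E_t$ then produces a solution for $R_I$ up to $t\wedge\sigma$. Continuing it with the law $\QQ_I^{X_{t\wedge\sigma}}$ gives a solution for $R_I$, which equals $\QQ_I^x$ by Lemma~\ref{lm:global}. This proves uniqueness and the formula.

For the last claim, $\overline O$ lies in the set $\{y:\ip{\alpha}{y}\ge c\rho\text{ for }\alpha\in R_+\setminus R_I\}$, where $c>0$ depends only on $R$. This set is convex and $G_I$-invariant, and on it the first and second derivatives of $\Phi_I$ are bounded in terms of $\rho$. By \eqref{eq:q}, so is $L_I\Phi_I$. Hence $|\log\mathcal E_t|\le C(\rho)(M+t)$.
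\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:wellposed}]
We use the usual localization of martingale problems \cite[Section 4.6]{EK}. Choose a countable, locally finite cover of $D$ by relatively open sets $O'_l$, and sets $O_l\supset\overline{O'_l}$ to which Lemma~\ref{lm:compare} applies. Put $\sigma_0=0$. At time $\sigma_r$, select the first $l$ with $X_{\sigma_r}\in O'_l$, and run the stopped solution of Lemma~\ref{lm:compare} until the time $\sigma_{r+1}$ at which it leaves $O_l$.

Before $\tau_j$, every completed step moves the process by at least a fixed positive distance. Also, $p(X)$ has bounded drift and diffusion coefficients there. If infinitely many steps were completed before $\tau_j\wedge t$, then $p(X)$, and hence $X$, would converge at their accumulation time, which is impossible. The construction therefore gives a solution up to $\zeta$, with a law that is measurable in $x$.

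For an arbitrary solution, Lemma~\ref{lm:compare} determines the conditional law of each of these steps. This proves uniqueness, and the strong Markov and scaling properties follow as before.
\end{proof}

\section{Upper bound}\label{sc:upper}

In this section we compute the dimension of the visits to a face, provided that the face is visited at all.

\begin{theorem}\label{th:upper}
Parts (i) and (ii) of Theorem~\ref{th:faces} hold, as does the ``only if'' statement in (iii). In particular, almost surely,
\begin{equation}\label{eq:random}
\dim X^{-1}(\partial W)=\max\big\{1-d_I/2:\ I\ne\emptyset\text{ admissible},\ Z_I\ne\emptyset\big\}<1,
\end{equation}
where the maximum of the empty set is zero. Hence $X_t\in W$ for almost every $t<\zeta$.
\end{theorem}

The proof needs only the following transfer of null sets.

\begin{lemma}\label{lm:null}
Let $I$ be admissible and $0<a<b$. Let $\mathcal N$ be a measurable set of paths on $[0,b-a]$ with $\QQ_I^y(\mathcal N)=0$ for all $y\in U_I$. Then, for every $x\in D$,
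\[
\PP^x\big(b<\zeta,\ X([a,b])\subset U_I,\ X_{a+\cdot}\in\mathcal N\big)=0.
\]
\end{lemma}

\begin{proof}
Exhaust $U_I$ by an increasing sequence of sets $O$ as in Lemma~\ref{lm:compare}. On the event in question, the compact set $X([a,b])$ lies in one of them. For each of these sets, apply the Markov property at time $a$ and then Lemma~\ref{lm:compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Call an interval $(a,b)$ with positive rational endpoints \emph{good} if $b<\zeta$ and $X([a,b])\subset U_I$. By continuity, every point of $Z_I$ lies in arbitrarily short good intervals. Inside a good interval, $Z_I$ is the zero set of $|X'|$, and $X=X''$ on this set.

If $d_I\ge2$, then \eqref{eq:product}, (B1) and Lemma~\ref{lm:null} show that almost surely no good interval meets $Z_I$. This proves (i).

Let $d_I<2$. Under $\QQ_I^y$, the zero set of $|X'|$ in $(0,b-a)$ is almost surely either empty or of dimension $1-d_I/2$. It is independent of $AX''$, which is an injective affine image of an $\ell$-dimensional Brownian motion. By (B3), its image under $AX''$ has dimension $\min\{\ell,2-d_I\}$ whenever it is nonempty. By Lemma~\ref{lm:null}, both formulas in (ii) hold almost surely for all good intervals that meet $Z_I$. If an open interval $T$ meets $Z_I$, then $Z_I\cap T$ is a countable union of nonempty sets $Z_I\cap(a,b)$ with $(a,b)$ good. This proves (ii).

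If $\Capa_{d_I/2}(E)=0$, apply the first line of \eqref{eq:cap} to $E-a$. By Lemma~\ref{lm:null}, almost surely no good interval meets $Z_I\cap E$, so this set is empty.

Finally, $X^{-1}(\partial W)\setminus\{0\}$ is the union of the $Z_I$ over the nonempty admissible sets $I$, and each of these has $d_I>0$. This gives \eqref{eq:random}.
\end{proof}

\section{Lower bound}\label{sc:lower}

In view of \eqref{eq:random}, it remains to show that the relevant faces are visited. The key statement is that a face is hit with probability bounded below whenever it is at least as close as the collapse set $\Gamma$.

\begin{theorem}\label{th:lower}
Let $I\ne\emptyset$ be admissible with $d_I<2$. There is $c>0$ such that
\[
\PP^x(Z_I\ne\emptyset)\ge c\qquad\text{for all $x\in D$ with }\dist(x,F_I)\le\dist(x,\Gamma).
\]
\end{theorem}

We begin by moving the process away from all the walls. Put $W^\varepsilon:=\{y:u_i(y)\ge\varepsilon\text{ for all }i\in S\}$.

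\begin{lemma}\label{lm:escape}
There are $\varepsilon,c\in(0,1)$ such that, for every $x\in\Wb$ with $\dist(x,\Gamma)\ge1$,
\[
\PP^x\big(X\text{ hits }W^\varepsilon\cap\overline{B(x,1)}\text{ before }\zeta\big)\ge c.
\]
\end{lemma}

\begin{proof}
For an admissible $J$, consider the open set of paths
\[
\mathcal A_J:=\Big\{\sup_{t\le s}|X_t|<\tfrac14,\ \text{and for some $t\le s$ we have $u_i(X_t)>\varepsilon_0$ for all $i\in J$}\Big\}.
\]
For small $s>0$, the first condition has positive $\QQ_J^0$-probability. By Theorem~\ref{th:upper} applied to $R_J$, the process under $\QQ_J^0$ is in the open chamber of $R_J$ at almost every time. We may therefore fix $s>0$ and $\varepsilon_0\in(0,1/2)$ such that $\QQ_J^0(\mathcal A_J)>0$ for all admissible $J$. Put $\Lambda=\sum_i|\omega_i|\geq 1$. By weak continuity there are $\eta\in(0,1/(4\Lambda))$ and $c_1>0$ such that
\begin{equation}\label{eq:near0}
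\QQ_J^y(\mathcal A_J)\ge c_1\qquad\text{for all admissible $J$ and all $y\in\Wb_J$ with $|y|\le\Lambda\eta$}.
\end{equation}

Next we select a scale that separates the small gaps of $x$ from the large ones. The $n+1$ intervals $(\eta\rho,\rho]$ with $\rho\in\{1,\eta,\dots,\eta^n\}$ are disjoint, so one of them contains none of the $n$ numbers $u_i(x)$. For this $\rho$, define
\[
J:=\{i:u_i(x)\le\eta\rho\},\qquad z:=x-\sum_{i\in J}u_i(x)\,\omega_i .
\]
Then $z\in F_J$, $u_i(z)>\rho$ for $i\notin J$, and $|x-z|\le\Lambda\eta\rho<\rho/4$. In particular $z\notin\Gamma$, so $J$ is admissible.

The problem for $R_J$ is invariant under translation by $z$ and under Brownian scaling. Hence, under $\QQ_J^x$, the process $(X_{\rho^2t}-z)/\rho$ has law $\QQ_J^{(x-z)/\rho}$. By \eqref{eq:near0}, it belongs to $\mathcal A_J$ with probability at least $c_1$. On this event $X$ stays in $B(z,\rho/4)\subset B(x,1)$ up to time $\rho^2s$. During that time it hits $W^\varepsilon$ with $\varepsilon:=\eta^n\varepsilon_0$, because $u_i>3\rho/4$ on $B(z,\rho/4)$ for $i\notin J$.

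Apply Lemma~\ref{lm:compare} with $O=\Wb\cap B(z,\rho/2)$. The required $\PP^x$-probability is at least $c_1/K(1,\eta^n/2,s)$, which does not depend on $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The sets $F_I$ and $\Gamma$ are cones. By scaling we may assume that $\dist(x,F_I)\le1\le\dist(x,\Gamma)$. By Lemma~\ref{lm:escape} and the strong Markov property, it suffices to bound $\PP^y(Z_I\ne\emptyset)$ from below, uniformly over $y\in W^\varepsilon$ with $|y'|\le2$. Here primes refer to $I$.

We first increase the gaps that are not in $I$. Let $v=10\sum_{i\notin I}\omega_i$, so that $v'=0$. The segment from $y$ to $y+v$ lies in $W^\varepsilon$. The event
\[
\{|X_t-y-tv|<\varepsilon/2\text{ for all }t\le1\}
\]
has a positive Wiener measure that does not depend on $y$. Apply Lemma~\ref{lm:compare} with the empty set in place of $I$, and with $O$ the $\varepsilon/2$-neighborhood of the segment. The event then has $\PP^y$-probability at least a constant $c_2>0$. On it, $z:=X_1$ lies in $W$ and satisfies
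\[
|z'|\le3,\qquad u_i(z)\ge10\quad(i\notin I).
\]

We now close the gaps in $I$. Since $d_I<2$, there is $t_0$ such that a Bessel process of dimension $d_I$ started at $3$ has positive probability of reaching $0$ before it reaches $4$ and before time $t_0$. By the strong Markov property, this probability is at least as large for any starting point in $(0,3]$. Require in addition that $|X''_t-z''|<1$ for $t\le t_0$. By \eqref{eq:product}, the two events occur together with $\QQ_I^z$-probability at least a constant $c_3>0$.

When both occur, $|X_t-z|\le8$ until $X'$ vanishes. On $O=\Wb\cap B(z,9)$ we have $u_i\ge1$ for $i\notin I$. Lemma~\ref{lm:compare} therefore gives $\PP^z(Z_I\ne\emptyset)\ge c_3/K(18,1,t_0)$, and the Markov property at time $1$ completes the proof.
\end{proof}

For collisions at prescribed times we need one more observation.

\begin{lemma}\label{lm:irreducible}
If $x\in D$, $a>0$, and $C\subset W$ is a Borel set of positive Lebesgue measure, then $\PP^x(a<\zeta,\ X_a\in C)>0$.
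\end{lemma}

\begin{proof}
By Theorem~\ref{th:upper} and Fubini's theorem, there is $s\in(0,a)$ with $\PP^x(s<\zeta,\ X_s\in W)>0$. Given $y\in W$, choose a bounded convex open set $O\ni y$ with $\overline O\subset W$ such that $O\cap C$ has positive measure. Brownian motion killed on leaving $O$ has a positive transition density. By Lemma~\ref{lm:compare}, $\PP^y(a-s<\zeta,\ X_{a-s}\in C)>0$. The Markov property at time $s$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:faces}]
After Theorem~\ref{th:upper}, it remains to prove (iv), the ``if'' statement in (iii), and the final assertion.

For (iv), we claim that each $y\in D$ satisfies $\dist(y,F_J)\le\dist(y,\Gamma)$ for some $J\in\mathcal J$. This is clear if $\Gamma=\emptyset$. Otherwise, a point of $\Gamma$ nearest to $y$ lies in a face $F_{J_0}$ with $J_0$ not admissible. By assumption $J_0$ contains some $J\in\mathcal J$, and then $F_{J_0}\subset\overline{F_J}$, which proves the claim. Theorem~\ref{th:lower} now gives $c>0$ with
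\[
\PP^y\Big(\bigcup_{J\in\mathcal J}Z_J\ne\emptyset\Big)\ge c\qquad\text{for all }y\in D.
\]
The stopping times $\theta_j=\tau_j\wedge j$ are smaller than $\zeta$ and increase to $\zeta$. Let $\mathcal H_l$ be the event that $\bigcup_{J\in\mathcal J}Z_J$ meets $(\theta_l,\zeta)$. For $j\ge l$, the strong Markov property yields
\[
\PP^x(\mathcal H_l\mid\mathcal F_{\theta_j})\ge\PP^x(\mathcal H_j\mid\mathcal F_{\theta_j})\ge c.
\]
Since $\mathcal H_l\in\bigvee_j\mathcal F_{\theta_j}$, the left side converges almost surely to the indicator of $\mathcal H_l$, by L\'evy's zero-one law. Hence $\PP^x(\mathcal H_l)=1$ for every $l$, which is (iv).

If $S$ is admissible, we saw after \eqref{eq:besq} that $\zeta=\infty$. Part (iv) then applies to $\mathcal J=\{I\}$ for each $I\neq\emptyset$ with $d_I<2$. Together with (i) and \eqref{eq:random}, this proves \eqref{eq:general}.

For (iii), let $\Capa_{d_I/2}(E)>0$, and put $a=\frac12\min E$ and $b=\max E$. By \eqref{eq:cap}, a Bessel process of dimension $d_I$ started at any $r>0$ has a zero in $E-a$ with positive probability. Hence there are an integer $M$ and a Borel set $H\subset(0,1)$ of positive measure such that, for $r\in H$, with positive probability it has such a zero and stays below $M$ up to time $b$. The set
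\[
C:=\{y\in W:\ |y'|\in H,\ u_i(y)>M+4\text{ for }i\notin I\}
\]
has positive Lebesgue measure. Let $y\in C$. By \eqref{eq:product}, with positive $\QQ_I^y$-probability $|X'|$ behaves as just described and $|X''_t-y''|<1$ for $t\le b$. In that case $|X_t-y|<M+2$ for $t\le b$. Lemma~\ref{lm:compare} with $O=\Wb\cap B(y,M+3)$ shows that $\PP^y(Z_I\cap(E-a)\ne\emptyset)>0$. Lemma~\ref{lm:irreducible} and the Markov property at time $a$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In type $A_{N-1}$, a maximal run of $j-1$ consecutive indices in $I$ describes a cluster of $j$ particles. It contributes $(j-1)+kj(j-1)=\delta(j)$ to $d_I$. Thus $I$ is admissible exactly when all its clusters have at most $m$ particles, and the assumption on $x$ says that $x\in D$.

If $k>-1/N$, then $m=N$, so $S$ is admissible and $\zeta=\infty$. Let $k\le-1/N$, and take primes with respect to $S$. Then $X'$ does not vanish before $\zeta$. By \eqref{eq:besq}, $|X'|$ agrees up to $\zeta$ with a Bessel process of dimension $\delta(N)\le0$, which reaches zero in finite time. So $\zeta<\infty$, and \eqref{eq:besq} also shows that $X$ is bounded on $[0,\zeta)$. The drift and diffusion coefficients of $p(X)$ are then bounded on $[0,\zeta)$, so $p(X_t)$ and $X_t$ converge as $t\uparrow\zeta$. By the definition of $\zeta$ the limit lies in $\Gamma$, that is, it has at least $m+1$ equal coordinates.

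Since $\delta(j)>0$ for $2\le j\le m$, the smallest $d_I$ over nonempty admissible sets is $\delta_*:=\min_{2\le j\le m}\delta(j)$. From \eqref{eq:delta},
\[
\delta(j)-\delta(2)=(j-2)\big(1+k(j+1)\big).
\]
If $k\ge-1/(N+1)$, this is nonnegative for $2\le j\le N$, so $\delta_*=\delta(2)=1+2k$. In this range $S$ is admissible, and \eqref{eq:general} gives the first two cases of the theorem.

Let $-1/2<k<-1/(N+1)$. Then $1+k(j+1)>0$ for $2\le j<m$, while $1+k(m+1)\le0$. Hence $\delta_*=\delta(m)\le\delta(2)<2$. Let $\mathcal J$ consist of all sets of $m-1$ consecutive indices. Every non-admissible set contains $m$ consecutive indices, and so contains a member of $\mathcal J$. By Theorem~\ref{th:faces}(iv), almost surely some face $F_J$ with $d_J=\delta(m)$ is visited before $\zeta$. Now \eqref{eq:random} gives $\dim X^{-1}(\partial W)=1-\delta(m)/2$.
\end{proof}

\section{Concluding remarks}\label{sc:conclusions}

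Theorem~\ref{th:faces} also lists the collisions that occur in the Dyson model when $-1/N<k<0$. Triple collisions (for $N\ge3$) and simultaneous collisions of two pairs (for $N\ge4$) appear as soon as $k$ is negative, at sets of times of dimensions $-3k$ and $-2k$. A cluster of exactly $j$ particles forms if and only if $\delta(j)<2$, which in this range requires $(j-1)(N-j)<2N$. For $N\ge12$ this excludes every size from $4$ to $N-3$. This gap is the one-dimensional counterpart of the one found in \cite{FT}.

For type $B_N$, with multiplicity $k_0>-1/2$ at the wall and $k_1>0$ between the particles, all sets are admissible. The face on which $j$ particles sit at the origin and no others meet has $d_I=j(1+2k_0+2k_1(j-1))$. For $j=2$ it is visited exactly when $k_0+k_1<0$, in agreement with the threshold in \cite{JK}. Theorem~\ref{th:faces} adds that the times of these visits have dimension $-2(k_0+k_1)$.

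Two questions remain open here. We have proved uniqueness in law, and have not addressed pathwise uniqueness for negative multiplicities. Also, for $k\le-1/N$ our results concern only the times before $\zeta$. A description of later times would require a rule for the motion of collapsed clusters.

\end{document}
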